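\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ls}{\lambda^S}
\newcommand{\lo}{\lambda^O}
\newcommand{\one}{\mathbf{1}}

\title{\sc Optimal Deferral Periods to Minimize the Probability of Lifetime Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual who minimizes her probability of lifetime ruin, and who has one opportunity to buy an immediate life annuity, is known to refuse it unless it makes her completely safe. We ask what she does if she may also choose when the income begins. We find that she buys either nothing or a single deferred annuity that covers all her consumption. Its starting date decreases with her wealth and equates the risk-neutral probability that she is still solvent with the insurer's probability that she is still alive. If she and the insurer use the same constant hazard rate $\lambda$, then she buys at \emph{every} positive level of wealth if and only if $|\sqrt{\lambda}-\sqrt{m}|<\sqrt{r}$, in which $r$ is the riskless rate and $m$ is half the squared Sharpe ratio. We obtain the asymptotics of the optimal date at both ends of the range of wealth, and we show that under Gompertz mortality the deferral periods that she ever buys are bounded.
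\end{abstract}

\section{Introduction}

In this paper, we determine how long a retiree should defer a life annuity if her goal is to avoid running out of money while she is alive. An annuity that starts late is cheap, but its buyer must support herself until it starts, and the premium is wasted if she is ruined first. \citet{m05} advocated such contracts as longevity insurance, and \citet{scott} asked whether they are ``an annuity for everyone.'' That paper and \citet{swh} argue that a retiree who annuitizes only part of her wealth should spend that part on the most distant payments. \citet{hmy} and \citet{habib} study how a utility maximizer buys deferred annuities whose starting date is given.

The literature on the probability of lifetime ruin, a criterion proposed by \citet{mr}, finds little demand for annuities. \citet{young} solved the investment problem without annuities. \citet{mmy} showed that the individual buys an immediate annuity only when she can afford to cover all her consumption, and \citet{wy} showed that she may buy sooner if she can surrender the annuity cheaply. The work closest to ours is \citet{by}, which treats two problems. In its Section 2.2, the individual has one opportunity to buy an immediate annuity, and she buys none unless she can eliminate ruin altogether. In the rest of that paper, she chooses when to buy a deferred annuity with a fixed starting date. We ask the question that lies between these two. The time of purchase is fixed, as in the first problem, but she may buy any portfolio of deferred annuities with any starting dates. To our knowledge, the choice of the starting date has not been studied under this criterion.

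This freedom changes the answer. With constant subjective and objective hazard rates $\ls$ and $\lo$, she buys a deferred annuity \emph{however poor she is} if and only if
\begin{equation}\label{eq:criterion}
\ls+m-r<2\sqrt{m\lo}.
\end{equation}
When (\ref{eq:criterion}) fails, she buys only above a positive threshold of wealth, and this threshold is still strictly below the price of safety. We also allow the hazard rates to increase with age.

Our methods have the following sources. Minimizing a cost subject to a bound on the probability of failure is the idea of quantile hedging \citep{fl}. The passage to optimal stopping through a Lagrange multiplier is as in \citet{kw} and corresponds to the Legendre transform of \citet{by}. We write the stopping boundary as a ratio of Gittins type, as in \citet{bek}, and we use the monotonicity argument of \citet{topkis}.

The paper is arranged as follows. Section 2 describes the market and the annuities. In Section 3, we find the cheapest way to finance a given deferral period with a given probability of ruin. In Section 4, we show that the optimal portfolio is a single contract, derive the equation for its starting date, and prove a square-root law near the safe level. In Section 5, we prove our main result, the criterion (\ref{eq:criterion}), together with the asymptotics for small wealth and a version for age-dependent mortality. Section 6 gives a numerical example, and Section 7 concludes.

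\section{Lifetime Ruin with One Opportunity to Annuitize}

In this section, we describe the financial market and formulate the individual's problem.

\subsection{Financial model}

The individual consumes at a constant net rate, which we take to be $1$. She trades a riskless asset with interest rate $r>0$ and a risky asset whose price is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. The driving Brownian motion is $B$, and $\{\F_t\}$ is its augmented filtration. Set
\[
\theta=\frac{\mu-r}{\sigma},\qquad m=\frac{\theta^2}{2},\qquad Z_t=e^{-\theta B_t-mt}.
\]
The risk-neutral probability $\Q$ has density $Z_t$ on $\F_t$. Under $\Q$, the process $B$ has drift $-\theta$, and $\log Z$ has drift $m$. We apply $\Q$ only to events that belong to some $\F_t$ with $t<\infty$.

Her time of death $\tau_d$ is independent of $B$ and has hazard rate $\ls(t)$. The insurer prices annuities with the hazard rate $\lo(t)$. We assume that both rates are positive, non-decreasing, and locally Lipschitz on $[0,\infty)$, which includes constant rates and the Gompertz--Makeham law. For $i\in\{S,O\}$, write
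\[
\Lambda^i(t)=\int_0^t\lambda^i(s)\,ds,\qquad G^i(t)=e^{-\Lambda^i(t)},\qquad G^i(\infty)=0,
\]
and let $f=\ls G^S$ be the density of $\tau_d$.

Let $\phi(w)$ be the minimum probability of lifetime ruin for initial wealth $w$ when no annuities are available. For constant $\ls$, \citet{young} shows that
\begin{equation}\label{eq:young}
\phi(w)=(1-rw)^d,\qquad d=\frac{r+\ls+m+\sqrt{(r+\ls+m)^2-4r\ls}}{2r}>1,
\end{equation}
for $0\le w\le 1/r$.

\subsection{One-time purchase of deferred life annuities}

At time $0$, and at no other time, the individual can buy life annuities. An annuity that pays at rate $1$ from the date $T\in[0,\infty]$ until her death costs
\[
a(T)=\int_T^\infty e^{-rt}G^O(t)\,dt .
\]
Income in excess of her consumption is of no use to her. We therefore describe a \emph{portfolio} by a probability measure $\alpha$ on $[0,\infty]$, under which her annuity income at time $t$ is $\alpha([0,t])$. The point mass $\delta_T$ covers all her consumption from date $T$ onward, and $\delta_\infty$ means that she buys nothing. If she holds the amount $\pi_t$ in the risky asset, then her liquid wealth follows
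\begin{equation}\label{eq:wealth}
dW_t=\big[rW_t+(\mu-r)\pi_t-\alpha((t,\infty])\big]dt+\sigma\pi_t\,dB_t,\qquad W_0=w-\int a\,d\alpha .
\end{equation}
The strategy $(\alpha,\pi)$ is \emph{admissible} if $W_0\ge0$ and if $\pi$ is progressively measurable with $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$.

Let $T_\alpha$ be the largest point of the support of $\alpha$. As in \citet{by}, she cannot be ruined once her income covers her consumption, even if her wealth is then zero. Thus, the time of ruin is $\tau_0=\inf\{t\in[0,T_\alpha):W_t=0\}$, with $\inf\emptyset=\infty$, and the minimum probability of lifetime ruin is
\begin{equation}\label{eq:psi}
\psi(w)=\inf_{(\alpha,\pi)}\P(\tau_0<\tau_d)=\inf_{(\alpha,\pi)}\E\big[G^S(\tau_0)\big].
\end{equation}
The price $\bar w=a(0)<1/r$ of the immediate annuity is the \emph{safe level}: $\psi(w)=0$ for $w\ge\bar w$. We study $0<w<\bar w$.

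\begin{remark}\label{rem:jump}
Section 2.2 of \citet{by} is the case of constant hazard rates with $\alpha$ supported on $\{0,\infty\}$. There, $\delta_\infty$ is optimal for all $w<\bar w$, so the probability of ruin drops from $\phi(\bar w)>0$ to $0$ at the safe level.
\end{remark}

\section{Financing the Deferral Period}

In this section, we fix the starting date $T$ and treat the time of ruin as the control variable.

\subsection{The price of a time of ruin}

For a stopping time $\tau$ with values in $[0,\infty]$ and for $T\in[0,\infty]$, define
\[
R_T(\tau)=\E\big[G^S(\tau)\one_{\{\tau<T\}}\big],\qquad
K_T(\tau)=\E\int_0^{\tau\wedge T}e^{-rt}Z_t\,dt=\int_0^Te^{-rt}\,\Q(\tau>t)\,dt .
\]
The first is the probability of lifetime ruin before $T$, and the second is the market price of consumption until $\tau\wedge T$.

\begin{lemma}\label{lem:budget}
\begin{enumerate}
\item[(i)] Every admissible strategy satisfies $w\ge\int[a(T)+K_T(\tau_0)]\,\alpha(dT)$.
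\item[(ii)] Let $T\in(0,\infty]$, let $\tau$ be a stopping time, and let $w=a(T)+K_T(\tau)$. Then, there is an admissible strategy $(\delta_T,\pi)$ with $\tau_0=\tau$ on $\{\tau<T\}$ and $\tau_0=\infty$ elsewhere. Its probability of lifetime ruin is $R_T(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula, the dynamics in (\ref{eq:wealth}) are equivalent to
\begin{equation}\label{eq:ito}
e^{-rt}Z_tW_t+\int_0^te^{-rs}Z_s\,\alpha((s,\infty])\,ds=W_0+\int_0^te^{-rs}Z_s(\sigma\pi_s-\theta W_s)\,dB_s .
\end{equation}
Stopped at $\tau_0\wedge T_\alpha$, this process is a non-negative local martingale and hence a supermartingale. Therefore, $W_0\ge\E\int_0^{\tau_0}e^{-rs}Z_s\,\alpha((s,\infty])\,ds$, and Fubini's theorem gives (i).

For (ii), define a continuous process $W\ge0$ by
\[
e^{-rt}Z_tW_t=\E\Big[\int_{t\wedge\tau\wedge T}^{\tau\wedge T}e^{-rs}Z_s\,ds\,\Big|\,\F_t\Big].
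\]
Then $W_0=K_T(\tau)$, and the martingale representation theorem provides $\pi$ such that (\ref{eq:ito}) holds up to $\tau\wedge T$. Set $\pi=0$ afterward. The process $W$ vanishes at $\tau\wedge T$ when that time is finite. Because the integrand above is positive, optional sampling at the first zero of $W$ shows that $W$ does not vanish earlier.
\end{proof}

\subsection{An auxiliary optimal stopping problem}

Fix $T\in(0,\infty]$, and write $h(t,T)=\int_{t\wedge T}^Te^{-rs}\,ds$. For $t\in[0,T)$ and a stopping time $\tau\ge t$ of the Brownian motion $\{B_s-B_t\}_{s\ge t}$, set
\[
N_t(\tau)=G^S(t)-\E\big[G^S(\tau)\one_{\{\tau<T\}}\big],\qquad
D_t(\tau)=\int_t^Te^{-rs}\,\Q(\tau>s)\,ds .
\]
These are the benefit and the cost of postponing ruin from $t$ to $\tau$. Define
\begin{equation}\label{eq:index}
z_T(t)=\sup\big\{N_t(\tau)/D_t(\tau):\ D_t(\tau)>0\big\}.
\end{equation}
Each ratio is non-increasing in $T$, so $z_T(t)$ is as well.

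\begin{lemma}\label{lem:stop}
\begin{enumerate}
\item[(i)] The function $z_T$ is lower semicontinuous on $[0,T)$, and $G^S(t)/h(t,T)\le z_T(t)<\infty$.
\item[(ii)] For $y>0$, the stopping time $\tau^y=\inf\{t\in[0,T):yZ_t\ge z_T(t)\}$ minimizes $R_T+yK_T$.
\item[(iii)] Let $t_1\in(0,T]$ be finite, and let $L\ge0$ satisfy $f(s)\ge e^{-L(u-s)}f(u)$ for $0\le s\le u\le t_1$. Then,
\[
z_T(t)\le z_T(0)\,e^{(L+r)t}\,\frac{t_1}{t_1-t},\qquad 0\le t<t_1 .
\]
\end{enumerate}
\end{lemma}

Such an $L$ exists because $\log f$ is locally Lipschitz.

\begin{proof}
The choice $\tau=\infty$ gives the lower bound in (i). For finiteness, apply Lemma \ref{lem:budget}(ii) with $T=\infty$, together with (\ref{eq:young}) for the hazard rate $1$. If $d_1$ is the corresponding exponent, then every stopping time $\tau$ satisfies $1-\E e^{-\tau}\le rd_1K_\infty(\tau)$. For fixed $t<T$, there is a constant $C$ with
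\[
G^S(t)-G^S(s)\one_{\{s<T\}}\le C\big(1-e^{-(s\wedge T-t)}\big),\qquad s\in[t,\infty].
\]
Applying the previous inequality to $\tau\wedge T-t$ gives $N_t(\tau)\le Crd_1e^{rt}D_t(\tau)$.

Next, note that
\[
R_T(\tau)+yK_T(\tau)=y\,h(0,T)-\E\big[\big(yZ_\tau h(\tau,T)-G^S(\tau)\big)\one_{\{\tau<T\}}\big].
\]
We may replace $\tau$ by $\infty$ wherever the last payoff is negative. Thus, the problem in (ii) is to exercise an American call with payoff $U(t,z)=(z\,h(t,T)-G^S(t))^+$ on the process $yZ$. Let $v(t,z)$ be its value function. The payoff process is non-negative and continuous, tends to $0$ as $t\to T$, and is dominated by $(y/r)\sup_se^{-rs}Z_s$. This bound is integrable because $\sup_s(\log Z_s-rs)$ is exponential with parameter $(m+r)/m>1$. Dominated convergence in
\[
|v(t,z)-v(t',z')|\le\E\sup_{s\ge0}\big|U(t+s,zZ_s)-U(t'+s,z'Z_s)\big|
\]
shows that $v$ is continuous.

For a continuous non-negative payoff with integrable supremum, on a finite or infinite horizon, it is optimal to stop when the Snell envelope first equals the payoff \citep[Theorem D.12]{ks}. Here the Snell envelope is $v(t,yZ_t)$. For $t<T$ and $z>0$, we have $v(t,z)>0$ because $Z$ is lognormal, and
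\[
v(t,z)-\big(z\,h(t,T)-G^S(t)\big)=\sup_\tau\big[N_t(\tau)-zD_t(\tau)\big].
\]
Hence, $v(t,z)=U(t,z)$ if and only if $z\ge z_T(t)$. This proves (ii), as well as its analog for any initial time. It also shows that the epigraph of $z_T$ is closed in $[0,T)\times(0,\infty)$, which completes (i).

For (iii), let $0<z<z_T(t)$. The optimal stopping time from $(t,z)$ is $\tau=\Theta(B_\cdot-B_t)$, in which
\[
\Theta(\omega)=\inf\big\{u\in[t,T):ze^{-\theta\omega_u-m(u-t)}\ge z_T(u)\big\},
\]
and it satisfies $N_t(\tau)>zD_t(\tau)$. The functional $\Theta$ is non-decreasing in the path $\omega$. Let $g$ be the increasing function that maps $[t,t_1]$ linearly onto $[0,t_1]$ and is the identity on $[t_1,\infty]$. Then $1\le g'\le t_1/(t_1-t)$, $u-t\le g(u)\le u$, and $g(T)=T$. Set
\[
\tilde B_u=\int_t^ug'(s)^{-1/2}\,dB_{g(s)},\qquad \tau'=g\big(\Theta(\tilde B)\big),
\]
so that $\tau'$ is a stopping time of $\{\F_s\}$. Under $\P$, the process $\tilde B$ is a standard Brownian motion, so
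\[
N_0(\tau')=\int_t^Tf(g(u))\,g'(u)\,\P(\tau>u)\,du+G^S(T)\,\P(\tau\ge T)\ge e^{-Lt}N_t(\tau).
\]
Under $\Q$, it has drift $-\theta\sqrt{g'}\le-\theta$. By the monotonicity of $\Theta$, we obtain $\Q(\tau'>g(u))\le\Q(\tau>u)$, and so
\[
D_0(\tau')\le e^{rt}\frac{t_1}{t_1-t}\,D_t(\tau).
\]
Divide the two inequalities, use (\ref{eq:index}), and let $z\uparrow z_T(t)$.
\end{proof}

\subsection{The minimum cost of the deferral period}

For $p\in[0,1]$ and $T\in[0,\infty]$, define
\[
b(p,T)=\inf\{K_T(\tau):R_T(\tau)\le p\}.
\]

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(i)] For $p\in(0,1)$ and $T\in(0,\infty]$, there is $y\in(0,z_T(0))$ with $R_T(\tau^y)=p$. Fix such a $y$, and write $\tau_{p,T}=\tau^y$. Then, $b(p,T)=K_T(\tau_{p,T})$.
\item[(ii)] The function $b$ is continuous on $[0,1]\times[0,\infty]$. For $T>0$, it is convex and strictly decreasing in $p$, with $b(0,T)=h(0,T)$ and $b(1,T)=0$.
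\item[(iii)] For $T\in(0,\infty)$, the probability $q(p,T)=\Q(\tau_{p,T}\ge T)$ is strictly decreasing in $p\in(0,1)$. Moreover,
\begin{equation}\label{eq:envelope}
b(p,T)=\int_0^Te^{-ru}q(p,u)\,du,\qquad p\in(0,1),\ T\in[0,\infty].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi_t=\log Z_t-\log z_T(t)$, and let $M_s$ be the supremum of $\xi$ over $[0,s]\cap[0,T)$, for $0<s<\infty$. By Lemma \ref{lem:stop}(i), $\xi$ is upper semicontinuous, and $\xi_t\to-\infty$ as $t\uparrow T$ if $T<\infty$. Hence, the supremum is attained, and $\{\tau^y\le s\}=\{M_s\ge-\log y\}$. Since $\tau^y$ takes values in $[0,T)\cup\{\infty\}$,
\[
R_T(\tau^y)=\int_0^\infty f(s)\,\P(M_s\ge-\log y)\,ds .
\]
The variable $M_s$ has no atom above $\xi_0$. Indeed, on $\{M_s>\xi_0\}$, it equals the supremum over $[\varepsilon,s]\cap[0,T)$ for some rational $\varepsilon>0$, and each such supremum is the sum of $-\theta B_\varepsilon$ and an independent variable. By Lemma \ref{lem:stop}(iii), $\xi_t-\xi_0\ge-\theta B_t-Ct$ for small $t$, so $M_s>\xi_0$ almost surely. It follows that $R_T(\tau^y)$ is continuous and non-decreasing in $y\in(0,z_T(0))$, with limits $0$ and $1$ at the endpoints. Choose $y$ with $R_T(\tau^y)=p$. By Lemma \ref{lem:stop}(ii),
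\begin{equation}\label{eq:support}
b(p',T)\ge K_T(\tau^y)+\frac{p-p'}{y},\qquad p'\in[0,1],
\end{equation}
and the choice $p'=p$ proves (i).

(ii) The values at $p=0$ and $p=1$ are immediate. By (\ref{eq:support}), $b(\cdot,T)$ has a supporting line of negative slope at every interior point, so it is convex and strictly decreasing. In particular,
\begin{equation}\label{eq:chord}
0\le b(p,T)\le(1-p)\,h(0,T),
\end{equation}
which gives continuity at $p=1$. As $p\downarrow0$, we have $\P(\tau_{p,T}\le s)\le p/G^S(s)\to0$, and hence $\Q(\tau_{p,T}\le s)\to0$, for each $s$. This gives continuity at $p=0$. Finally, for $T<T'$,
\begin{equation}\label{eq:lip}
0\le b(p,T')-b(p,T)\le h(T,T').
\end{equation}
The first inequality holds because $R_T$ and $K_T$ are non-decreasing in $T$. The second follows by replacing $\tau$ with $\infty$ on $\{\tau\ge T\}$. Joint continuity follows.

(iii) If $p<p'$, then the corresponding multipliers satisfy $y<y'<z_T(0)$, and
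\[
q(p,T)-q(p',T)\ge\Q(-\log y'<M_T<-\log y).
\]
Now, $M_T$ is a continuous functional of the path of $B$ on $[0,T]$. It takes arbitrarily large values, and along the paths $B_t=nt$ it tends to $\xi_0<-\log y'$ as $n\to\infty$. By connectedness, the event above is a non-empty open set of paths, so it has positive probability.

To prove (\ref{eq:envelope}), let $0<T<\infty$. Since $R_u(\tau_{p,T})\le p$ for every $u$, we have $b(p,u)\le K_u(\tau_{p,T})$, with equality at $u=T$. Since $\tau_{p,T}\ne T$, the right side is differentiable at $u=T$ with derivative $e^{-rT}q(p,T)$. Thus, $b(p,\cdot)$ has this derivative wherever it is differentiable, and it is Lipschitz by (\ref{eq:lip}).
\end{proof}

\begin{remark}\label{rem:phi}
By Lemmas \ref{lem:budget} and \ref{lem:cost}, $\phi$ is the inverse function of $b(\cdot,\infty)$. In particular, $\phi$ is convex and strictly decreasing on $[0,1/r]$, also when mortality depends on age.
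\end{remark}

\section{The Optimal Deferral Period}

In this section, we optimize over portfolios of annuities. We then examine an individual whose wealth is just below the safe level.

\subsection{Optimality of a single contract}

The wealth needed to attain the probability of ruin $p$ with the portfolio $\delta_T$ is
\[
V(p,T)=a(T)+b(p,T).
\]
Set $V^*(p)=\min_{T\in[0,\infty]}V(p,T)$, a continuous function with $V^*(1)=0$. By (\ref{eq:envelope}),
\begin{equation}\label{eq:V}
V(p,T)=\bar w+\int_0^Te^{-ru}\big[q(p,u)-G^O(u)\big]du,\qquad p\in(0,1).
\end{equation}
For $p=0$, the same formula holds with $q=1$, so $T=0$ is the only minimizer and $V^*(0)=\bar w$. For $p>0$, inequality (\ref{eq:chord}) gives $V(p,T)<\bar w$ for small $T>0$, so $T=0$ is not a minimizer. It now follows from Lemma \ref{lem:cost}(ii) that $V^*$ decreases strictly from $\bar w$ to $0$.

\begin{thm}\label{thm:structure}
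On $(0,\bar w)$, the minimum probability of lifetime ruin $\psi$ is the inverse function of $V^*$. Let $\T(w)\subset(0,\infty]$ be the set of minimizers of $V(\psi(w),\cdot)$.
\begin{enumerate}
\item[(i)] An optimal strategy exists. A portfolio $\alpha$ belongs to an optimal strategy if and only if $\alpha=\delta_T$ for some $T\in\T(w)$.
\item[(ii)] If $(\delta_T,\pi)$ is optimal and $T<\infty$, then
\begin{equation}\label{eq:foc}
\Q(\tau_0\ge T)=G^O(T).
\end{equation}
In particular, $q(\psi(w),T)=G^O(T)$ for every finite $T\in\T(w)$.
\item[(iii)] If $w<w'$, $T\in\T(w)$, and $T'\in\T(w')$, then either $T>T'$ or $T=T'=\infty$. Hence, $\T(w)$ is a single point for all but countably many $w$.
\item[(iv)] There is a threshold $w_0\in[0,\bar w)$ such that $\T(w)=\{\infty\}$ for $w<w_0$, whereas $\infty\notin\T(w)$ and $\psi(w)<\phi(w)$ for $w>w_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(\alpha,\pi)$ be admissible with probability of lifetime ruin $p$, and set $J(T)=a(T)+K_T(\tau_0)$. Since $R_T(\tau_0)\le p$,
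\begin{equation}\label{eq:J}
J(T)\ge V(R_T(\tau_0),T)\ge V(p,T)\ge V^*(p),\qquad T\in[0,\infty].
\end{equation}
By Lemma \ref{lem:budget}(i), $w\ge\int J\,d\alpha\ge V^*(p)$. Conversely, if $V^*(p)=w$ and $T$ minimizes $V(p,\cdot)$, then Lemma \ref{lem:budget}(ii), applied to $\tau_{p,T}$, gives a strategy $(\delta_T,\pi)$ that attains $p$. Thus, $\psi$ is the inverse of $V^*$, and every $T\in\T(w)$ gives an optimal strategy.

Now, suppose that $(\alpha,\pi)$ is optimal, so that $V^*(p)=w$. Because $J$ is continuous, equality holds throughout (\ref{eq:J}) at every point of the support of $\alpha$. Let $T$ be the smallest such point. Then $T\in\T(w)$, so $T>0$, and $R_T(\tau_0)=p$ by strict monotonicity. If $T=\infty$, then $\alpha=\delta_\infty$. If $T<\infty$, then $R_T(\tau_0)=p$ means that $\P(T\le\tau_0<\infty)=0$. Consequently, $u\mapsto\Q(\tau_0>u)$ is continuous at $T$ and constant on $[T,\infty)$, and
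\[
J'(u)=e^{-ru}\big[\Q(\tau_0\ge T)-G^O(u)\big],\qquad u\ge T,
\]
with a two-sided derivative at $u=T$. Since $T$ is an interior minimizer of $J$, we obtain (\ref{eq:foc}). Then $J'(u)>0$ for all $u>T$, so no later date minimizes $J$, and $\alpha=\delta_T$. This proves (i) and (ii).

For (iii), let $p=\psi(w)>p'=\psi(w')$. If $T<T'$, then (\ref{eq:V}) and Lemma \ref{lem:cost}(iii) give the contradiction
\[
0\le V(p,T')-V(p,T)<V(p',T')-V(p',T)\le0 .
\]
If $T=T'<\infty$, then (ii) gives $q(p,T)=q(p',T)$, which is also impossible.

For (iv), let $w_0=\sup\{w:\infty\in\T(w)\}$, with $\sup\emptyset=0$. In view of (i) and (iii), we need only show that $w_0<\bar w$. The function $V$ is continuous on a compact set, and $0$ is the only minimizer of $V(0,\cdot)$. Hence, $\max\T(w)\to0$ as $w\uparrow\bar w$.
\end{proof}

Equation (\ref{eq:foc}) compares two ways of paying for consumption at date $T$. The insurer charges for it only in the event that she is alive, and the financial market charges for it only in the event that she is solvent. She switches from the market to the insurer at a date when the two discounts agree.

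\subsection{Wealth near the safe level}

Define the strictly increasing function
\[
H(p)=\int_0^\infty e^{-rt}\big(G^O(t)-1+p\big)^+dt,\qquad p\in[0,1].
\]

\begin{thm}\label{thm:sqrt}
For $0<w<\bar w$ and $T\in\T(w)$,
\begin{equation}\label{eq:sandwich}
H(\psi(w))\le\bar w-w\le H\big(1-G^O(T)\big).
\end{equation}
As $w\uparrow\bar w$, uniformly in $T\in\T(w)$,
\[
\psi(w)\sim\sqrt{2\lo(0)(\bar w-w)},\qquad T\sim\sqrt{\frac{2(\bar w-w)}{\lo(0)}} .
\]
\end{thm}

\begin{proof}
Let $p=\psi(w)$ and $\tau=\tau_{p,T}$. By (\ref{eq:chord}), $w\le a(u)+(1-p)h(0,u)$ for every $u$. Choosing $u$ with $G^O(u)=1-p$ gives the first inequality in (\ref{eq:sandwich}). The second is trivial if $T=\infty$. Otherwise, (\ref{eq:foc}) gives $\Q(\tau>t)\ge G^O(T)$ for $t<T$, so $w\ge a(T)+G^O(T)h(0,T)$, which is the second inequality.

As $w\uparrow\bar w$, we have seen that $T\to0$. Let $\bar p=1-G^O(T)\sim\lo(0)T$. By (\ref{eq:sandwich}), $p\le\bar p$. On the other hand, for $\varepsilon>0$, equation (\ref{eq:foc}) gives
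\[
\bar p=\Q(\tau<T)\le(1+\varepsilon)\P(\tau<T)+\Q(Z_T>1+\varepsilon)\le\frac{(1+\varepsilon)p}{G^S(T)}+o(T).
\]
Therefore, $p\sim\bar p$. Since $H(p)\sim p^2/(2\lo(0))$ as $p\downarrow0$, both claims follow from (\ref{eq:sandwich}).
\end{proof}

Thus, deferral replaces the jump in Remark \ref{rem:jump} with a square root whose coefficient depends neither on the risky asset nor on her own mortality. In particular, $\psi$ is not convex, so it is not itself a Legendre transform.

\section{When Is the Deferred Annuity for Everyone?}

In this section, we determine when $w_0=0$. A poor individual can afford only a distant starting date. By (\ref{eq:V}), we must therefore compare the rates at which $q(p,T)$ and $G^O(T)$ decay.

\subsection{Constant hazard rates}

Suppose that $\ls$ and $\lo$ are constant, and define
\begin{equation}\label{eq:beta}
\nu=\ls+m-r,\qquad\beta=\frac{(\nu^+)^2}{4m},\qquad\kappa(T)=T^{-\eta}e^{-\beta T},
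\end{equation}
in which $\eta=3/2$ if $\nu>0$, $\eta=1/2$ if $\nu=0$, and $\eta=0$ if $\nu<0$. Condition (\ref{eq:criterion}) is equivalent to $\lo>\beta$. We write $F_1\asymp F_2$ if $F_1/F_2$ lies between two positive constants, and we let $c$ and $C$ denote positive constants that may change from line to line.

Let $k_\gamma(x,T)$ be the probability that a Brownian motion with drift $\gamma$ and volatility $\theta$, started at $0$, stays below $x>0$ until time $T$. The first-passage density gives
\[
k_\gamma(x,T)=1-e^{-\gamma^-x/m}+\int_T^\infty\frac{x}{\sqrt{4\pi ms^3}}\exp\Big(-\frac{x^2}{4ms}+\frac{\gamma x}{2m}-\frac{\gamma^2s}{4m}\Big)ds .
\]
For fixed $x_0>0$ and $\gamma$, we read off the estimates
\begin{align}
k_\nu(x,T)&\asymp x\,\kappa(T), && 0<x\le x_0,\ T\ge1,\label{eq:k1}\\
k_\nu(x,T)&\le Ce^{Cx}\kappa(T), && x>0,\ T\ge1,\label{eq:k2}\\
k_\gamma(x,s)&\le Cx/\sqrt{s}, && 0<x\le x_0,\ 0<s\le1.\label{eq:k3}
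\end{align}
The next lemma shows that the free boundary changes these probabilities only by a bounded factor, uniformly in the horizon.

\begin{lemma}\label{lem:tail}
Fix $p_0\in(0,1)$. Then, $q(p,T)\asymp(1-p)\kappa(T)$ for $p\in[p_0,1)$ and $T\in[3,\infty)$.
\end{lemma}

\begin{proof}
Let $y$ be the multiplier of $\tau=\tau_{p,T}$. Because $\ls$ is constant, (\ref{eq:index}) gives $z_T(t)=e^{(r-\ls)t}z_{T-t}(0)$. Hence,
\[
\tau=\inf\{t\in[0,T):X_t\ge x+\ell(t)\},
\]
in which
\[
X_t=\log Z_t+(\ls-r)t,\qquad x=\log\frac{z_T(0)}{y}>0,\qquad\ell(t)=\log\frac{z_{T-t}(0)}{z_T(0)} .
\]
The process $X$ has volatility $\theta$. Its drift is $\nu$ under $\Q$ and $\nu-2m$ under $\P$. Set $c_1=\ls+1$ and $\ell^*=\max\{c_1,\log(z_1(0)/r)\}$. Then,
\begin{equation}\label{eq:ell}
\ell\ge0\ \text{ on }[0,T),\qquad \ell\le\ell^*\ \text{ on }[0,T-1],\qquad \ell(t)\le c_1t\ \text{ on }[0,1].
\end{equation}
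The first two bounds hold because $z_T(0)$ is non-increasing in $T$ and is at least $r$. The third is Lemma \ref{lem:stop}(iii) with $t_1=2$ and $L=0$, since $2/(2-t)\le e^t$ on $[0,1]$.

We first show that $x\asymp1-p$. Since $\ell\ge0$, the time $\tau$ is no earlier than the first passage of $X$ to $x$. The Laplace transform of that passage time gives $p=\E e^{-\ls\tau}\le e^{-c_2x}$ for a constant $c_2>0$. Therefore, $x\le x_0:=c_2^{-1}\log(1/p_0)$ and $1-p\ge cx$. Conversely, (\ref{eq:ell}) and (\ref{eq:k3}) give
\[
\P(\tau>s)\le k_{\nu-2m-c_1}(x,s\wedge1)\le\frac{Cx}{\sqrt{s\wedge1}},
\]
so $1-p=\int_0^\infty\ls e^{-\ls s}\,\P(\tau>s)\,ds\le Cx$.

It remains to show that $q(p,T)\asymp x\kappa(T)$. The lower bound follows from $q(p,T)\ge k_\nu(x,T)$ and (\ref{eq:k1}). For the upper bound, let $A=\{X_t<x+c_1t\text{ for all }t\le1\}$. By (\ref{eq:ell}), the Markov property at time $1$, and (\ref{eq:k2}),
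\[
q(p,T)\le\E^{\Q}\big[\one_A\,k_\nu(x+\ell^*-X_1,T-2)\big]\le C\kappa(T)\,\E^{\Q}\big[\one_Ae^{-c_3X_1}\big]
\]
for a constant $c_3>0$. By Girsanov's theorem, the last expectation is a constant multiple of $k_{\nu-c_1-2mc_3}(x,1)$, which is at most $Cx$ by (\ref{eq:k3}).
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Suppose that the hazard rates are constant. Then, $w_0=0$ if and only if $\ls+m-r<2\sqrt{m\lo}$. More precisely:
\begin{enumerate}
\item[(i)] If $\lo>\beta$, then the individual buys a deferred annuity at every $w\in(0,\bar w)$. As $w\downarrow0$, uniformly in $T\in\T(w)$,
\begin{equation}\label{eq:log}
T=\frac{\log(1/w)+\eta\log\log(1/w)}{\lo-\beta}+O(1).
\end{equation}
\item[(ii)] If $\lo\le\beta$, then $w_0>0$, and the finite elements of $\T(w)$ are bounded uniformly in $w$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix $p\in(0,1)$. By Lemma \ref{lem:tail}, $q(p,u)>e^{-\lo u}$ for all large $u$. By (\ref{eq:V}), $V(p,\cdot)$ is eventually strictly increasing, so $\infty$ does not minimize it. Thus, $w_0=0$.

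Let $w\downarrow0$, $p=\psi(w)$, and $T\in\T(w)$. Then $p\to1$, and $T\to\infty$ because $a(T)\le w$. By (\ref{eq:chord}), $w\le b(p,\infty)\le(1-p)/r$. By (\ref{eq:index}), $1-p\le z_T(0)\,b(p,T)\le z_3(0)\,w$ once $T\ge3$. Hence, $1-p\asymp w$, and Theorem \ref{thm:structure}(ii) and Lemma \ref{lem:tail} give
\[
w\,T^{-\eta}e^{-\beta T}\asymp e^{-\lo T}.
\]
That is, $(\lo-\beta)T=\log(1/w)+\eta\log T+O(1)$, which implies (\ref{eq:log}).

(ii) Here $\beta>0$, so $\eta=3/2$. Fix $w_1\in(w_0,\bar w)$, and apply Lemma \ref{lem:tail} with $p_0=\psi(w_1)$. If $w\le w_1$ and $T\in\T(w)\cap[3,\infty)$, then
\[
1=q(\psi(w),T)\,e^{\lo T}\le CT^{-3/2},
\]
so $T$ is bounded. For $w>w_1$, the optimal dates are smaller than those at $w_1$, by Theorem \ref{thm:structure}(iii). Thus, all finite optimal dates are at most some $T_1<\infty$. None of them is affordable if $w<a(T_1)$, so $w_0\ge a(T_1)>0$.
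\end{proof}

\begin{remark}
If $\ls=\lo=\lambda$, then the criterion reads
\begin{equation}\label{eq:triangle}
\big|\sqrt\lambda-\sqrt m\,\big|<\sqrt r .
\end{equation}
When $\lambda>r$, demand is therefore not monotone in the Sharpe ratio. The poorest individuals refuse the annuity when the risky asset is very attractive and also when it is very unattractive, and they buy it in between.
\end{remark}

\begin{remark}
The exceptional set in Theorem \ref{thm:structure}(iii) can be non-empty even when $w_0=0$. Let $\nu>0$, and note that $b$ and $q$ do not depend on $\lo$. Since $b(0,\infty)=1/r$, we can choose $p_0\in(0,1)$ and $T_1\in[3,\infty)$ with $b(p_0,T_1)>1/(r+\beta)$. By Lemma \ref{lem:tail}, we can then choose $T_2\ge T_1$ with $q(p,T_2)\le e^{-\beta T_2}/2$ for all $p\ge p_0$. Suppose that $0<\lo-\beta<(\log2)/T_2$. The date $T_2$ is never optimal: it costs more than $\bar w$ if $p\le p_0$, and it violates (\ref{eq:foc}) if $p\ge p_0$. However, the optimal dates run from $\infty$ to $0$ as $w$ increases, and the graph of $\T$ is closed. At some wealth, therefore, there are optimal dates on both sides of $T_2$.
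\end{remark}

\subsection{Hazard rates that increase with age}

For general hazard rates, we replace each rate in (\ref{eq:criterion}) by its average over $[0,T]$. The ratio of the two sides becomes
\[
\Gamma(T)=\frac{\Lambda^S(T)+(m-r)T}{2\sqrt{mT\Lambda^O(T)}} .
\]

\begin{thm}\label{thm:age}
\begin{enumerate}
\item[(i)] If $\ls$ is bounded and $\limsup_{T\to\infty}\Gamma(T)<1$, then $w_0=0$.
\item[(ii)] If $\lo(t+1)/\lo(t)$ is bounded and $\liminf_{T\to\infty}\Gamma(T)>1$, then $w_0>0$, and the finite elements of $\T(w)$ are bounded uniformly in $w$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\ls_\infty<\infty$ and $\lo_\infty\le\infty$ be the limits of the hazard rates. Define $\nu$, $\beta$, and $\kappa$ by (\ref{eq:beta}) with $\ls_\infty$ in place of $\ls$. The hypothesis says that $\beta<\lo_\infty$. Fix $p\in(0,1)$, let $y$ be the multiplier of $\tau=\tau_{p,\infty}$, and set $X_t=\log Z_t+(\ls_\infty-r)t$. By Lemma \ref{lem:stop}(i), $z_\infty(t)\ge re^{(r-\ls_\infty)t}$, so $\tau$ cannot occur while $X_t<\log(r/y)$. The event $\{\tau>1,\ X_1<\log(r/y)-1\}$ is an open set of paths on $[0,1]$ that contains $B_t=nt$ for large $n$. It therefore has positive probability. By the Markov property and (\ref{eq:k1}),
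\[
\Q(\tau>u)\ge c\,k_\nu(1,u-1)\ge c\,\kappa(u)>G^O(u)
\]
for all large $u$. Hence, $V(p,T)\le a(T)+K_T(\tau)<K_\infty(\tau)=V(p,\infty)$ for large $T$, and $w_0=0$.

(ii) Since $\bar w<1/r$, Remark \ref{rem:phi} provides $c_0>0$ such that
\begin{equation}\label{eq:slope}
\phi(w')\ge\phi(w)+c_0(w-w'),\qquad0\le w'\le w\le\bar w .
\end{equation}
Let $T\in\T(w)$ be finite, $p=\psi(w)$, and $\tau=\tau_{p,T}$. Write $\tilde a(T)=e^{rT}a(T)/G^O(T)$ for the price at time $T$ of an immediate annuity, and set
\[
z=\frac{4e^{rT}G^S(T)}{c_0\,\tilde a(T)} .
\]
We compare the optimal strategy with one that uses no annuity. Let $\tau'=T$ on $\{\tau\ge T,\ Z_T>z\}$, and let $\tau'=\tau$ elsewhere. By (\ref{eq:foc}), $\P(\tau\ge T,\ Z_T>z)\le G^O(T)/z$. Since $p\le\phi(w)$, it follows that
\[
R_\infty(\tau')\le\phi(w)+\frac{c_0\,a(T)}{4},\qquad
K_\infty(\tau')\le w-a(T)+\frac{e^{-rT}}{r}\,\Q(Z_T\le z).
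\]
Also, $R_\infty(\tau')\ge\phi(K_\infty(\tau'))$ by Lemma \ref{lem:budget}(ii). If $K_\infty(\tau')\le w-a(T)/2$, then these inequalities contradict (\ref{eq:slope}). Therefore,
\begin{equation}\label{eq:necessary}
\Q(Z_T\le z)>\frac r2\,\tilde a(T)\,e^{-\Lambda^O(T)} .
\end{equation}

This inequality does not involve $w$, and we show that it fails for all large $T$. We have
\[
\frac1r\ge\tilde a(T)\ge\int_0^1e^{-(r+\lo(T+1))s}\,ds\ge\frac{1}{1+r+\lo(T+1)},
\]
and $\lo(T+1)\le C\lo(T-1)\le C\Lambda^O(T)$ for $T\ge1$. Thus, $\log\tilde a(T)=O(\log\Lambda^O(T))$ as $T\to\infty$. By the hypothesis on $\Gamma$, there is $\varepsilon>0$ such that, for large $T$,
\[
mT-\log z=\Lambda^S(T)+(m-r)T+\log\frac{c_0\,\tilde a(T)}{4}\ge2(1+\varepsilon)\sqrt{mT\Lambda^O(T)} .
\]
Under $\Q$, $\log Z_T$ is normal with mean $mT$ and variance $2mT$. Hence, $\Q(Z_T\le z)\le e^{-(1+\varepsilon)^2\Lambda^O(T)}$, and (\ref{eq:necessary}) fails for all $T$ beyond some $T_1$. As before, $w_0\ge a(T_1)>0$.
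\end{proof}

Suppose that the individual and the insurer share a hazard rate $\lambda(t)$ for which $\lambda(t+1)/\lambda(t)$ is bounded. Theorem \ref{thm:age} then shows that, apart from the case of equality, (\ref{eq:triangle}) remains the criterion with $\lambda$ replaced by its limit at extreme age. Under the Gompertz--Makeham law, this limit is infinite. Whatever the market parameters, there is then a latest starting age that she would ever choose, and a level of wealth below which she buys nothing.

\section{Numerical Example}

In this section, we evaluate our formulas with the market and mortality parameters of \citet{by}:
\begin{itemize}
\item the hazard rates are $\ls=\lo=0.02$;
\item the riskless rate is $r=0.02$;
\item the risky asset has $\mu=0.06$ and $\sigma=0.20$, so that $m=0.02$.
\end{itemize}
The safe level is $\bar w=25$ years of consumption, and $d\approx2.618$. Since $\beta=0.005<\lo$, the individual buys a deferred annuity at every wealth in $(0,25)$, which is exactly the range in which she refuses an immediate one.

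Because $r=\lo$, we have $H(p)=25p^2$, and (\ref{eq:sandwich}) becomes
\[
\psi(w)\le\sqrt{1-w/25}\le1-e^{-0.02\,T},\qquad T\in\T(w).
\]
At $w=24.75$, she is one percent short of the safe level. Without deferred annuities, her probability of ruin is $\phi(w)\approx0.167$. With them, it is at most $0.100$, and she defers for more than $5.2$ years. At $w=24.99$, the two probabilities are about $0.163$ and at most $0.020$.

Next, we vary the parameters in (\ref{eq:triangle}). With $r=m=0.02$, the annuity is bought at every wealth if and only if the expected future lifetime $1/\lambda$ exceeds $12.5$ years. With $r=0.01$ and $\lambda=0.04$, it is bought at every wealth if and only if the Sharpe ratio lies strictly between $0.1\sqrt2\approx0.14$ and $0.3\sqrt2\approx0.42$.

\section{Summary and Conclusions}

We allowed an individual who minimizes her probability of lifetime ruin to choose the starting dates of the annuities that she buys at one point in time. She buys at most one contract, it covers all her consumption, and the richer she is, the earlier it starts. The refusal to annuitize in Section 2.2 of \citet{by} thus depends on the income having to begin at once. With deferral, she always buys on an interval of wealth below the safe level.

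For constant hazard rates, that interval extends to zero exactly when $\ls+m-r<2\sqrt{m\lo}$. For age-dependent rates, Theorem \ref{thm:age} settles the question for the Gompertz--Makeham law and for bounded rates away from the borderline $\Gamma(T)\to1$, which we leave open. Our arguments use the completeness of the financial market, and we do not know what the criterion becomes if the individual cannot borrow.

\end{document}
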